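\documentclass[reprint,amsfonts,amssymb,amsmath,nofootinbib,pra,aps,twocolumn]{revtex4-2}
\usepackage{amsthm,braket}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\var}{{\rm Var}}

\begin{document}
\title{Shallow classical shadows for arbitrary permutation symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows (CSs) can be adapted to any symmetry by block-diagonalizing its action, but this may take a deep circuit. For the group of all qubit permutations, Sauvage and Larocca found a shallow alternative. Here we ask whether every permutation symmetry with few invariant operators has one, and prove that it does. Let $G$ be any group of qubit permutations and $N$ the dimension of its space of invariant operators. We construct a symmetric CS with variance $N^{\mathcal{O}(1)}$ on all bounded invariant observables. It measures a core of $\mathcal{O}(\log^4 N)$ qubits jointly, and all other qubits in clusters of size $\mathcal{O}((\log N/\log\log N)^{1/3})$. This cluster size is optimal up to a constant. The core can be removed, with slightly larger clusters, at nearly polynomial cost. For every group and every cluster size, we also determine the logarithm of the sample complexity up to polylogarithmic factors in $N$. In particular, every transitive symmetry with polynomial $N$ has a sample-efficient CS of constant depth, and shrinking its clusters by one qubit makes the cost exponential.
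\end{abstract}
\maketitle

\section{Introduction}
An $n$-qubit state has exponentially many parameters, so experiments settle for predicting selected properties. Classical shadows (CSs)~\cite{hkp} do so from random measurements that are made before the properties are chosen. If each of $M$ observables has an unbiased single-shot estimate of variance at most $v$, then $\mathcal{O}(v\log(M)/\varepsilon^2)$ copies give all $M$ expectation values to accuracy $\varepsilon$. A protocol is therefore judged by its variance and by the circuits it needs.

Sauvage and Larocca~\cite{sl} studied how a symmetry $G$ of the observables, or equivalently of the state, lowers the variance. Only the space $\LL^G$ of symmetric operators then matters, and its dimension
\begin{equation}
N:=\dim \LL^G
\end{equation}
can be far below $4^n$. They describe two constructions. The first, which follows Ref.~\cite{anschuetz}, block-diagonalizes the symmetry. Its variance is $\mathcal{O}(N)\|O\|_\infty^2$ for every group, but it needs a circuit for the change of basis. The second twirls an existing protocol and must be analysed anew for each group. They work it out for the symmetric group $S_n$, where one layer of single-qubit gates suffices, and they name subgroups of $S_n$ as a direction for further work.

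The group $S_n$ thus has both a small $N$ and a shallow protocol. Is this a coincidence, or \emph{does a small space of symmetric operators force the existence of shallow measurements that resolve it efficiently?} The number $N$ is a global count with no evident bearing on locality, and symmetric observables may act on all qubits at once.

\subsubsection{Scope and contributions}
We answer this question for all groups of qubit permutations. We first show that the size of $N$ constrains the shape of the group. Outside a core of $\mathcal{O}(\log^4N)$ qubits, the system divides into short \emph{rows} that the group permutes almost freely (Result~\ref{res:structure}).

We then construct a CS that measures the core and each row separately, and has variance at most $N^{17}\|O\|_\infty^2$ (Result~\ref{res:protocol}). A variant has no core, uses circuits of depth $N^{o(1)}$, and has variance $N^{(\log\log N)^{\mathcal{O}(1)}}$ (Result~\ref{res:nocore}).

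Next, we show that the rows cannot be cut. With clusters of $b$ qubits, the sample complexity is exponential in the number of qubits lying in rows wider than $b$, up to polylogarithmic corrections in the exponent (Result~\ref{res:cost}). For transitive groups with polynomial $N$, the rows have constant width, and that width is an exact threshold between polynomial and exponential cost (Result~\ref{res:transitive}).

\subsubsection{Related works}
The shallow protocol of Ref.~\cite{sl} builds on permutationally invariant tomography~\cite{toth}. Permutation-invariant CSs have since been applied to the simulation of equivariant circuits~\cite{chang}. West \emph{et al.}~\cite{west} developed CSs for general group representations, where the group supplies the random unitaries and the readout basis is adapted to its irreducible decomposition. For $S_n$-invariant observables they obtain variance at most $\frac43(n+1)^4\|O\|_\infty^2$ with readout in the Schur basis. Symmetry-assisted estimation is also studied in Ref.~\cite{zhang}, and CSs with few-qubit entangled measurements in Ref.~\cite{ippoliti}. We know of no earlier bound on the cluster size in terms of $N$.

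Our estimator uses the Fourier inversion of group tomography~\cite{cassinelli,dariano}. Our lower bound uses partial transposition, as in data hiding~\cite{tdl,ew}. For rows of two qubits, the hard observable is the singlet parity of Ref.~\cite{tdl}.

In group theory, Babai and Pyber~\cite{bp} showed that having subexponentially many orbits on subsets forces large alternating composition factors. Falque and Thi\'ery~\cite{ft} classified the closed infinite permutation groups with polynomial orbit growth. We need a finite, quantitative statement that locates the alternating groups inside $G$. Its proof combines classical commutator and subdirect-product arguments~\cite{dm,bls} with a theorem of Mar\'oti~\cite{maroti}.

\section{Permutation symmetries and local measurements}
We fix notation (Sec.~\ref{sec:not}) and the measurement model (Sec.~\ref{sec:model}), collect some counting bounds (Sec.~\ref{sec:count}), and state the structural result on which the rest depends (Sec.~\ref{sec:tables}).

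\subsection{Notations}\label{sec:not}
A permutation $g$ acts on qubits through the unitary $U_g$ that relabels them. For a group $K$ of permutations, $\LL^K$ is the algebra of operators commuting with all $U_g$, $g\in K$, and $N(K):=\dim\LL^K$. If $\Delta$ is a $K$-invariant set of qubits, $K^\Delta$ is the group induced on it. The alternating group is $A_r$. The wreath product $L\wr S_r$ permutes $r$ copies of the domain of $L$ and applies an independent element of $L$ to each.

Throughout, $G\le S_n$ is the symmetry, $N=N(G)$, and $\log$ has base two. We set
\begin{equation}
\ell:=\max\{100,\lceil\log N\rceil\},\qquad
\theta_a:=\binom{a+3}{3}-1 .
\end{equation}
Thus $N(S_a)=\theta_a+1$, and $\theta_a\ge\max\{a^2,a^3/6\}$.

\subsection{Classical shadows on clusters}\label{sec:model}
A CS is \emph{$b$-local} if each run partitions the qubits into clusters of size at most $b$, applies a unitary to each cluster, and measures in the computational basis. The partition and the unitaries are drawn from a fixed joint distribution. With two-qubit gates available inside clusters, the depth is $2^{\mathcal{O}(b)}$. Estimates may be any function of the record.

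Let $\CC_b(G)$ be the least number of copies with which some $b$-local CS estimates $\Tr[O\rho]$ to within $1/2$, with probability at least $2/3$, for each state $\rho$ and each observable $O\in\LL^G$ with $\|O\|_\infty\le1$.

As in Ref.~\cite{sl}, the \emph{visible space} of a CS is the span of its measurement effects, and the CS is \emph{symmetric} if this space equals $\LL^G$.

\subsection{Counting symmetric operators}\label{sec:count}
Permutations map Pauli strings to Pauli strings, so $N(K)$ is the number of $K$-orbits of such strings. Hence, for a subgroup $H\le K$ and for disjoint $K$-invariant sets $\Delta_i$,
\begin{align}
N(K)\le N(H)&\le[K:H]\,N(K),\label{eq:index}\\
\textstyle\prod_iN(K^{\Delta_i})&\le N(K).\label{eq:product}
\end{align}
An orbit of $L\wr S_r$ is a multiset of $r$ orbits of $L$, so
\begin{equation}\label{eq:wreath}
N(L\wr S_r)=\binom{r+N(L)-1}{r}.
\end{equation}
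Suppose that $K$ permutes $r$ disjoint sets of size $a$. Comparing with $S_a\wr S_r$ gives $N(K)\ge\binom{r+\theta_a}{r}$, and therefore
\begin{equation}\label{eq:parts}
N(K)\ge\max\big\{2^{\min(r,\theta_a)},\,(r/\theta_a)^{\theta_a},\,(\theta_a/r)^r\big\}.
\end{equation}
Let $P$ be the group induced on these $r$ sets. Recording only how often each Pauli letter occurs in each set gives
\begin{equation}\label{eq:top}
N(K)\ge(\theta_a+1)^r/|P| .
\end{equation}

\subsection{Rows and tables}\label{sec:tables}
A \emph{table} is a set of qubits labelled by $[r]\times[a]$, viewed as $r$ \emph{rows} of \emph{width} $a$. A permutation of its rows is \emph{rigid} if it keeps the second label fixed. For $l\in S_a$, let $\delta_{jk}(l)$ act as $l$ on row $j$, as $l^{-1}$ on row $k\neq j$, and trivially elsewhere. For $L\le S_a$, define
\begin{equation}\label{eq:W}
W(L,r):=\big\langle\, \text{rigid }A_r,\ \delta_{jk}(l)\text{ for }l\in L\,\big\rangle\le L\wr S_r .
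\end{equation}
Apart from a small core and a polynomial index, products of these groups account for every permutation symmetry.

\begin{result}\label{res:structure}
For every $G\le S_n$, the qubits can be divided into a core $F$ and tables $T_i$, with $r_i$ rows of width $a_i$, such that:
\begin{enumerate}
\item $G$ preserves $F$ and permutes the set of all rows.
\item $|F|\le\ell^4$, $r_i>\ell^2$ and $\theta_{a_i}\le\ell/\log\ell$. In particular, $a_i^3\le6\ell/\log\ell\le\ell$.
\item $\prod_i a_i!\le N$, and $G$ has a subgroup
\begin{equation}\label{eq:H}
H=H_F\times\prod_iW(L_i,r_i)
\end{equation}
of index at most $N^2$, whose factors act on $F$ and on the $T_i$ respectively.
\end{enumerate}
\end{result}
The proof is in App.~\ref{app:structure}. We fix such a decomposition from now on. By Eq.~\eqref{eq:index}, $N(H)\le N^3$.

\section{Shallow classical shadows for permutation groups}
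Since $\LL^G\subseteq\LL^H$, it is enough to estimate $H$-invariant observables. We describe them (Sec.~\ref{sec:ops}), give the measurement (Sec.~\ref{sec:acq}) and the estimator (Sec.~\ref{sec:post}), and then discuss removing the core (Sec.~\ref{sec:nocore}).

\subsection{Symmetric operators of a table}\label{sec:ops}
Consider $W=W(L,r)$ with $r\ge3$, and put $\nu=N(L)$. For a one-dimensional character $\chi$ of $L$, define a space of operators on one row,
\begin{equation}
\VV_\chi:=\{Y \,|\, U_lYU_l^\dagger=\chi(l)Y\ \text{for all } l\in L\}.
\end{equation}
On each $L$-orbit of Pauli strings, one coefficient of $Y\in\VV_\chi$ determines the others. Hence $\dim\VV_\chi\le\nu$.

The commutator of $\delta_{12}(l)$ and $\delta_{13}(l')$ acts as $[l,l']$ on the first row and trivially elsewhere, and likewise for the other rows. So $W$ contains $[L,L]^r$, and $\LL^W\subseteq(\bigoplus_\chi\VV_\chi)^{\otimes r}$. On $\VV_{\chi_1}\otimes\dots\otimes\VV_{\chi_r}$, the element $\delta_{jk}(l)$ acts as the scalar $\chi_j(l)/\chi_k(l)$. Therefore
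\begin{equation}\label{eq:LW0}
\LL^W\subseteq\bigoplus_\chi\VV_\chi^{\otimes r}.
\end{equation}
An $A_r$-invariant tensor is the sum of a symmetric and an antisymmetric tensor, and the latter vanishes if $r>\nu$. In that case,
\begin{equation}\label{eq:LW}
\LL^W=\bigoplus_\chi\Sym^r(\VV_\chi).
\end{equation}
This applies to all tables of Result~\ref{res:structure}. Indeed, Eq.~\eqref{eq:wreath} gives $2^{\min(r_i,\nu_i-1)}\le N(H)\le2^{3\ell}$, so $\nu_i\le3\ell+1<r_i$.

We would like to expand Eq.~\eqref{eq:LW} in tensor powers of unitaries, since these can be measured row by row. However, $\VV_\chi$ need not contain a unitary. For the sign character of $S_2$, all its elements have rank at most two. We therefore place $\VV_\chi$ in a corner of the unital $*$-algebra
\begin{equation}\label{eq:link}
\Al_\chi:=\begin{pmatrix}\VV_1&\VV_\chi\\ \VV_{\bar\chi}&\VV_1\end{pmatrix},
\qquad\dim\Al_\chi\le4\nu ,
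\end{equation}
where $1$ is the trivial character. This algebra acts on a row and one auxiliary qubit. The auxiliary qubit appears only in the classical computation.

\subsection{Data acquisition}\label{sec:acq}
Let $\Xi$ be the set of tuples $\chi=(\chi_i)$ of one-dimensional characters of the $L_i$. Then $|\Xi|\le\prod_ia_i!\le N$. One run proceeds as follows.
\begin{enumerate}
\item Draw $\chi\in\Xi$ uniformly. Draw independent Haar-random unitaries $u_F$ in the algebra $\LL^{H_F}$ and $u_i$ in each $\Al_{\chi_i}$. Write $u$ for this tuple.
\item Take a singular value decomposition $A\Lambda B$ of the corner $v_i=\bra{0}u_i\ket{1}$. Then $v_i$ is the average of the two unitaries $v_i^\pm=A(\Lambda\pm \mathrm{i}\sqrt{I-\Lambda^2})B$.
\item Measure the core in an eigenbasis of $u_F$. For each row of each $T_i$, draw an independent uniform sign and measure the row in an eigenbasis of $v_i^\pm$.
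\item Record $\chi$, $u$ and the product $z$ of all observed eigenvalues.
\end{enumerate}
We have $|z|=1$. Because the signs are independent,
\begin{equation}\label{eq:z}
\mathbb{E}[z\,|\,\chi,u]=\Tr\Big[\rho\,\Big(u_F\otimes\bigotimes_iv_i^{\otimes r_i}\Big)\Big].
\end{equation}

\subsection{Post-processing and variance}\label{sec:post}
We recall Fourier inversion on a compact group. Let $\pi$ be a finite-dimensional unitary representation whose distinct irreducible constituents $\pi_\mu$ have dimensions $k_\mu$. The span of $\pi$ is a direct sum of matrix algebras, of dimension $d=\sum_\mu k_\mu^2$. For $X$ in this span, with blocks $X_\mu$, put $f(u)=\sum_\mu k_\mu\Tr[X_\mu\pi_\mu(u)^\dagger]$. Schur orthogonality gives
\begin{equation}\label{eq:fourier}
X=\int f(u)\pi(u)\,du,\qquad \int|f|^2du\le d\,\|X\|_\infty^2 ,
\end{equation}
the second integral being $\sum_\mu k_\mu\Tr[X_\mu^\dagger X_\mu]$.

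Fix $\chi$ and take $\pi(u)=u_F\otimes\bigotimes_iu_i^{\otimes r_i}$. Its span is
\begin{equation}\label{eq:span}
\LL^{H_F}\otimes\bigotimes_i\Sym^{r_i}(\Al_{\chi_i}).
\end{equation}
To see this, note that the tensors $Y^{\otimes r}$ with $Y\in\Al$ span $\Sym^r(\Al)$. A linear functional of $Y^{\otimes r}$ is a polynomial in $Y$. If it vanishes on the unitaries of $\Al$, analytic continuation makes it vanish on all exponentials, and hence on $\Al$.

To bound the dimension, use $\binom{r+k}{r}=\prod_{j\le r}(1+k/j)$ and $4\nu-1\le5(\nu-1)$, which holds as $\nu\ge4$. Then
\begin{equation}
\dim\Sym^r(\Al_\chi)\le\binom{r+\nu-1}{r}^{5}\le N(W)^5 .
\end{equation}
It follows that $d\le N(H)^5\le N^{15}$.

Now let $O\in\LL^G$ be an observable, and write $O=\sum_{\chi\in\Xi}O_\chi$ according to Eq.~\eqref{eq:LW}. The component $O_\chi$ is the average of $\overline{\chi(l)}\,U_lOU_l^\dagger$ over $l\in\prod_iL_i$, acting on the first row of each table. Thus $\|O_\chi\|_\infty\le\|O\|_\infty$.

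Tensor $O_\chi$ with $\ket0\!\bra1$ on every auxiliary qubit. The result lies in the span~\eqref{eq:span}, so Eq.~\eqref{eq:fourier} applies to it with some function $f_\chi$. Taking the corner $\bra{0\cdots0}\cdot\ket{1\cdots1}$ of that identity gives
\begin{equation}
O_\chi=\int f_\chi(u)\ u_F\otimes\bigotimes_iv_i^{\otimes r_i}\,du .
\end{equation}
By Eq.~\eqref{eq:z}, the estimate $\hat o:=|\Xi|\,{\rm Re}[f_\chi(u)z]$ is unbiased for $\Tr[O\rho]$, and
\begin{equation}\label{eq:var}
\var[\hat o]\le|\Xi|^2\,\big(\max\nolimits_\chi d\big)\,\|O\|_\infty^2 .
\end{equation}

Finally, we conjugate the measurement by $U_g$ for a uniformly random $g\in G$ that is not recorded. The clusters are unchanged, because $G$ preserves the core and permutes the rows. This amounts to twirling $\rho$, which affects neither $\Tr[O\rho]$ nor the bound~\eqref{eq:var}. All effects now lie in $\LL^G$, and unbiasedness shows that they span it. We have proved the following.

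\begin{result}\label{res:protocol}
Every $G\le S_n$ has a symmetric CS whose clusters are a core of at most $\ell^4$ qubits and rows of at most $(6\ell/\log\ell)^{1/3}$ qubits. For all states and all observables $O\in\LL^G$, its estimates are unbiased and
\begin{equation}
\var[\hat o]\le N^{17}\|O\|_\infty^2 .
\end{equation}
\end{result}

\subsection{Removing the core}\label{sec:nocore}
The core is empty if all orbits of $G$ have more than $\ell^4$ qubits. When $N$ is large, however, the core may be the whole system. Decomposing it again at successively smaller scales gives a statement that covers this regime too (App.~\ref{app:nocore}).

\begin{result}\label{res:nocore}
For every $\eta>0$ there is a constant $C$ with the following property. Every $G\le S_n$ has a symmetric $b$-local CS with $b\le C\ell^{1/3+\eta}$, whose estimates are unbiased and satisfy
\begin{equation}
\var[\hat o]\le N^{(\log\ell)^C}\|O\|_\infty^2
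\end{equation}
for all states and all observables $O\in\LL^G$.
\end{result}

\section{The cost of smaller clusters}
We exhibit a symmetric observable that is hard to estimate once rows are cut (Sec.~\ref{sec:hard}). We then derive the sample complexity for each cluster size (Sec.~\ref{sec:cost}) and specialize to transitive groups (Sec.~\ref{sec:trans}).

\subsection{A hard observable}\label{sec:hard}
On $a$ qubits with total spin $j$, let $Q_a=(-1)^{a/2-j}$. This operator is Hermitian, unitary and permutation invariant. Write $\tr$ for the normalized trace and $\top_\Sigma$ for transposition of the qubits in a set $\Sigma$. In App.~\ref{app:parity} we show that, for every nonempty proper subset $\Sigma$,
\begin{equation}\label{eq:parity}
\tr\,\big|Q_a^{\top_\Sigma}\big|\le e^{-1/(32a^2)}.
\end{equation}

Let $G$ permute a family of disjoint sets $B$ of qubits. Then $O=\bigotimes_BQ_{|B|}$, extended by the identity, lies in $\LL^G$. A partition into clusters \emph{cuts} $B$ if no cluster contains $B$. Suppose that each copy is measured with effects that are separable across a partition satisfying
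\begin{equation}
\sum_{B\text{ cut}}|B|^{-2}\ge\kappa>0 .
\end{equation}
The partition and the measurement may depend on $O$ and on earlier outcomes. We claim that estimating $\Tr[O\rho]$ to within $1/2$, with probability $2/3$, requires a number of copies
\begin{equation}\label{eq:lower}
S\ge\tfrac19\,e^{\kappa/64}.
\end{equation}

To prove this, fix one measurement and let $\Sigma$ be a uniformly random union of its clusters. Each cut set meets both $\Sigma$ and its complement with probability at least $1/2$. A set lying on one side contributes a factor $1$ to $\tr|O^{\top_\Sigma}|$. By Eq.~\eqref{eq:parity}, some $\Sigma$ therefore has $\tr|O^{\top_\Sigma}|\le\gamma:=e^{-\kappa/64}$.

The effects $E_y$ are separable, so the operators $E_y^{\top_\Sigma}$ again form a POVM. Hence
\begin{equation}
\sum_y|\tr[E_yO]|=\sum_y\big|\tr[E_y^{\top_\Sigma}O^{\top_\Sigma}]\big|\le\gamma .
\end{equation}
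In particular, $\omega:=\tr\,O$ has $|\omega|\le\gamma$. The symmetric states $\rho_\pm\propto I\pm O$ have $\Tr[O\rho_\pm]=\pm1$, and their outcome probabilities differ by
\begin{equation}
p_+(y)-p_-(y)=\frac{2\,(\tr[E_yO]-\omega\,\tr E_y)}{1-\omega^2}.
\end{equation}
The total variation distance is thus at most $\min\{1,2\gamma/(1-\gamma^2)\}\le3\gamma$. This holds for every history, so the distance between the two full records is at most $3\gamma S$. A successful estimate needs it to be at least $1/3$, which proves Eq.~\eqref{eq:lower}.

\subsection{Sample complexity}\label{sec:cost}
Let $w_b$ be the number of qubits in rows wider than $b$.

\begin{result}\label{res:cost}
For every $G\le S_n$ and every $b\ge1$,
\begin{equation}\label{eq:cost}
\tfrac19\,e^{w_b/(64\ell)}\le\CC_b(G)\le12\cdot4^{w_b+|F|}N^{17}.
\end{equation}
The lower bound also holds for adaptive measurements that are separable across clusters of size $b$, and for observables known in advance.
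\end{result}

For the lower bound, apply Eq.~\eqref{eq:lower} to the rows wider than $b$, if there are any. All of them are cut, and $a^{-2}\ge a/\ell$ for each width $a$, so we may take $\kappa=w_b/\ell$.

For the upper bound, add these rows to the core, and replace the factors of $H$ acting on the enlarged core by the trivial group. Draw $u_F$ from the Pauli group of the enlarged core, so that it can be measured qubit by qubit. The Pauli group spans a space of dimension $4^{w_b+|F|}$. Equation~\eqref{eq:var} and Chebyshev's inequality complete the proof.

\subsubsection{The worst symmetry of a given dimension}
Consider now all $n$ and all groups with $N(G)$ at most a given value $N$. We claim that
\begin{align}\label{eq:worst}
\frac{N^{1/\theta_{b+1}}-2}{64\ell}-\ln9&\le\max_G\ \ln\CC_b(G)\nonumber\\
&\le\mathcal{O}\big(\ell^2N^{1/\theta_{b+1}}+\ell^4\big).
\end{align}
For instance, the worst-case cost is $\exp(N^{1/19+o(1)})$ with pairs of qubits and $\exp(N^{1/34+o(1)})$ with triples.

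By Eq.~\eqref{eq:parts}, there are at most $\theta_aN^{1/\theta_a}$ rows of width $a$. Hence $w_b\le\ell^2N^{1/\theta_{b+1}}$, and Eq.~\eqref{eq:cost} gives the upper bound. For the lower bound, put $r=\lfloor N^{1/\theta_{b+1}}\rfloor-1$. We may assume $r\ge1$, so that $(b+1)^2\le\theta_{b+1}\le\ell$. The group $G=S_{b+1}\wr S_r$ has $N(G)\le(r+1)^{\theta_{b+1}}\le N$, and Eq.~\eqref{eq:lower} applies to it with $\kappa=r/\ell$.

\subsubsection{Optimality of the cluster size}
The row width in Result~\ref{res:protocol} is optimal up to a constant, even if a core of $\ell^k$ qubits is allowed for some fixed $k$. Take $G=S_a\wr S_r$ with $r=a^{3k+9}$, and let $a$ grow. By Eq.~\eqref{eq:wreath}, $\ell=\Theta(a^3\log a)$, so $a=\Theta((\ell/\log\ell)^{1/3})$. The core contains at most $\ell^k=o(r)$ of the $r$ sets of size $a$. If all other clusters have fewer than $a$ qubits, Eq.~\eqref{eq:lower} demands $e^{\Omega(r/a^2)}$ copies, which is superpolynomial in $N$.

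\subsection{Transitive symmetries}\label{sec:trans}
When all qubits are equivalent and $N$ is polynomial, the two bounds meet at a single cluster size.

\begin{result}\label{res:transitive}
Fix $c>0$. For $n$ large enough, let $G\le S_n$ be transitive with $N\le n^c$. Then there is an integer $a$, with $\theta_a\le c$, such that:
\begin{enumerate}
\item $G$ has a symmetric $a$-local CS, hence one of constant depth, with $\var[\hat o]\le n^{17c}\|O\|_\infty^2$.
\item $\CC_b(G)\ge\frac19e^{n/(64a^3)}$ for every $b<a$.
\end{enumerate}
\end{result}

Here the core is invariant and has at most $\ell^4<n$ qubits, so it is empty. By transitivity all rows have one width $a$. Equation~\eqref{eq:parts} gives $(n/(a\theta_a))^{\theta_a}\le n^c$, where $a\theta_a\le\ell^2=\mathcal{O}(\log^2n)$. Since $\theta_a$ is an integer, $\theta_a\le c$ for large $n$. The two statements now follow from Result~\ref{res:protocol} and Eq.~\eqref{eq:lower}. Table~\ref{tab:ex} gives examples.

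\begin{table}[t]
\centering
\begin{tabular}{llcc}
\hline
System & $G$ & $N$ & $a$\\
\hline
One ensemble & $S_n$ & $\Theta(n^3)$ & $1$\\
Identical dimers & $S_2\wr S_{n/2}$ & $\Theta(n^9)$ & $2$\\
Identical trimers & $S_3\wr S_{n/3}$ & $\Theta(n^{19})$ & $3$\\
Oriented trimers & $\mathbb{Z}_3\wr S_{n/3}$ & $\Theta(n^{23})$ & $3$\\
Array with $k$ columns & $S_k\times S_{n/k}$ & $\Theta(n^{4^k-1})$ & $k$\\
\hline
\end{tabular}
\caption{Transitive symmetries and the least cluster size $a$ that gives polynomial sample complexity. In the last line, $k$ is fixed.}
\label{tab:ex}
\end{table}

\section{Conclusion and Outlook}
The shallow protocol of Ref.~\cite{sl} is one instance of a general fact. A permutation symmetry can have few invariant operators only if, outside a small core, it permutes many short rows. Measuring those rows jointly is sufficient for polynomial sample complexity, and cutting many of them is exponentially costly.

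\subsection{Applications}
Systems of many identical few-qubit units need no global block-diagonalization for their symmetric observables to be estimated efficiently. This holds however the internal symmetries of the units are correlated. Twirling the observable extends the upper bounds to arbitrary observables of a symmetric state, since the twirl does not increase the spectral norm.

\subsection{Future works}
We have not optimized the exponent $17$, nor bounded the time needed to evaluate $f_\chi$. The unitary on the core is unrestricted, and we do not know whether the core can be removed while keeping the variance strictly polynomial. The depth bounds assume that the qubits of a cluster can interact directly. Finally, our arguments are specific to permutations of qubits. It remains to be understood which other representations share the link between few invariant operators and shallow measurements.

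\clearpage
\onecolumngrid
\appendix
These appendices prove the structure of permutation symmetries (App.~\ref{app:structure}), remove the core (App.~\ref{app:nocore}), and establish the bound on the spin parity (App.~\ref{app:parity}).

\section{Structure of permutation symmetries}\label{app:structure}
After some background (Sec.~\ref{app:bg}), we treat one table (Sec.~\ref{app:one}), separate tables from one another (Sec.~\ref{app:split}), and prove Result~\ref{res:structure} (Sec.~\ref{app:proof}).

\subsection{Background}\label{app:bg}
We use Mar\'oti's theorem~\cite{maroti}, which rests on the classification of finite simple groups: \emph{a primitive subgroup of $S_r$ that does not contain $A_r$ has order less than $3^r$.} We also use two textbook facts~\cite{dm}. For $r\ge7$, the group $A_r$ is simple and its automorphisms are conjugations by elements of $S_r$. In a maximal chain of invariant partitions of an orbit, the stabilizer of a part acts primitively on the parts into which it next splits.

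Call a group \emph{$t$-branching} if each of its orbits has a chain of invariant partitions, from the whole orbit down to singletons, in which every part splits into at most $t$ parts at each step. Subgroups inherit this property, by intersecting the parts with their orbits. A $t$-branching group embeds in a product of iterated wreath products of symmetric groups of degree at most $t$. Its composition factors thus have order at most $\lfloor t\rfloor!$. For $r>t\ge6$, it therefore has no quotient isomorphic to $A_r$.

\subsection{A single table}\label{app:one}
\begin{lemma}\label{lem:one}
Let $J$ preserve a partition of its domain into $r\ge4a+3$ rows of size $a$, and permute the rows evenly. Let $E$ be a normal subgroup of $J$ that induces $A_r$ on the rows. Then, for a suitable labelling and some $L\le S_a$, we have $W(L,r)\le E$ and $[J:W(L,r)]\le a!$.
\end{lemma}
\begin{proof}
We first find a rigid $A_r$ in $E$. By Bertrand's postulate there is an odd prime $q$ with $a<q\le2a+1$. Given a $q$-cycle of rows, choose an element of $E$ inducing it, and raise that element to a power congruent to $1$ modulo $q$ and to $0$ modulo $a!$. The result induces the same cycle and fixes every other row pointwise. Call it a \emph{lift} of the cycle.

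Let $g$ and $h$ be lifts of two $q$-cycles with exactly one common row $B$. The commutator $\zeta=ghg^{-1}h^{-1}$ is the product of the $3$-cycles $(y\ \ gy\ \ hy)$ over $y\in B$. Number the rows so that $\zeta$ induces $(1\,2\,3)$, and put $\zeta_3=\zeta$. For $k>3$, conjugate $\zeta$ by a lift of a $q$-cycle that avoids rows $1,2$ and sends row $3$ to row $k$. This gives $\zeta_k\in E$ of order three, supported on rows $1,2,k$, and equal to $\zeta$ on row $1$.

Label row $1$ arbitrarily. Carry its labels to row $2$ by $\zeta$, and from there to row $k$ by $\zeta_k$. Each $\zeta_k$ is then the rigid cycle $(1\,2\,k)$, and these cycles generate the rigid $A_r$.

It follows that $J=M\rtimes A_r$ with $M=J\cap(S_a)^r$. Let $L$ be the set of $l\in S_a$ with $\delta_{12}(l)\in E$. Conjugating by $A_r$ shows that $\delta_{jk}(l)\in E$ for all $j\ne k$ and $l\in L$. For $g=(g_1,\dots,g_r)\in M$ and a rigid $3$-cycle $\pi$, normality gives
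\begin{equation}\label{eq:comm}
g\pi g^{-1}\pi^{-1}=\big(g_j\,g_{\pi^{-1}(j)}^{-1}\big)_{j\in[r]}\in E .
\end{equation}
If $g_k=g_{k'}=1$ and $\pi=(j\,k\,k')$, this element is $\delta_{jk}(g_j)$. So whenever an element of $M$ has two trivial entries, all its entries lie in $L$.

Applying this to $\delta_{12}(l)\delta_{13}(l')$ shows that $L$ is closed under products, hence a group, and $W(L,r)\le E$. The element~\eqref{eq:comm} has at most three nontrivial entries, so applying the same observation to it gives $g_jg_1^{-1}\in L$ for all $g\in M$ and all $j$. Thus $|M|\le a!\,|L|^{r-1}$. On the other hand, $W(L,r)\cap M$ contains the $|L|^{r-1}$ distinct products $\delta_{1r}(l_1)\cdots\delta_{r-1,r}(l_{r-1})$. The index bound follows.
\end{proof}

\subsection{Separating the tables}\label{app:split}
\begin{lemma}\label{lem:split}
Let $t\ge6$, and let $K$ be a permutation group with some disjoint invariant sets, called nodes. Suppose that each node is partitioned into more than $t$ cells of size at most $t$, and that $K$ induces the alternating group on these cells. Suppose also that $K$ is $t$-branching outside the nodes. Form rows by uniting cells that have the same setwise stabilizer in $K$.

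Then the rows fall into $K$-invariant tables $T_i$, each with $r_i>t$ rows of a common width $a_i$. For any set $\mathcal I$ of tables with $r_i\ge4a_i+3$, there is a subgroup $H'\times\prod_{i\in\mathcal I}W(L_i,r_i)$ of index at most $\prod_{i\in\mathcal I}a_i!$ in $K$, where $H'$ fixes these tables pointwise.
\end{lemma}
\begin{proof}
Call two nodes \emph{linked} if the actions of $K$ on their cells have the same kernel. Cells with equal stabilizers lie in linked nodes, because the kernel is the intersection of the conjugates of the stabilizer. Conversely, the actions on two linked nodes differ by an isomorphism of alternating groups, which comes from a bijection of cells. So a row consists of exactly one cell from each node in a class of linked nodes. Let the $T_i$ be the unions of these classes. The actions $\varphi_i:K\to A_{r_i}$ on their rows are surjective, and their kernels are distinct maximal normal subgroups.

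For $j\ne i$, the group $\varphi_i(\ker\varphi_j)$ is normal and nontrivial, so it equals $A_{r_i}$. If two normal subgroups map onto $A_{r_i}$, then so does their commutator, and hence their intersection. Therefore $K_i:=\bigcap_{j\ne i}\ker\varphi_j$ maps onto $A_{r_i}$.

Let $E_i\le K_i$ consist of the elements of $K$ that fix every point outside $T_i$. It is normal in $K$. The quotient $K_i/E_i$ is the group that $K_i$ induces outside $T_i$. This group is $t$-branching, since it preserves each cell of the other tables. It thus has no quotient $A_{r_i}$. So $\varphi_i(E_i)$ is nontrivial, and equals $A_{r_i}$ by simplicity.

For $i\in\mathcal I$, Lemma~\ref{lem:one} now gives $W_i=W(L_i,r_i)\le E_i$ of index at most $a_i!$ in $K^{T_i}$. The preimage of $\prod_{\mathcal I}W_i$ under the restriction map $K\to\prod_{\mathcal I}K^{T_i}$ has index at most $\prod_{\mathcal I}a_i!$. Each $W_i$ lies in $K$ and is supported on $T_i$. The preimage is therefore $H'\times\prod_{\mathcal I}W_i$, with $H'$ the kernel of the restriction map.
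\end{proof}

\subsection{Proof of Result~\ref{res:structure}}\label{app:proof}
\subsubsection{The core}
For each orbit $\Delta$ of $G$, put $\ell_\Delta=\log N(G^\Delta)\ge2$. Equation~\eqref{eq:product} gives $\sum_\Delta\ell_\Delta\le\log N$. Orbits with $|\Delta|\le\ell_\Delta$ go into the core.

In any other orbit, choose a maximal chain of invariant partitions, ordered from coarse to fine. Take the last partition with at most $\ell_\Delta$ parts, and call its $p$ parts nodes. The next partition splits each node into $r$ cells of some size $s$. Since $pr>\ell_\Delta$, Eq.~\eqref{eq:parts} forces $s\le\theta_s\le\ell_\Delta$. If $r\le\ell^2$, we put $\Delta$ into the core as well.

Every core orbit has $|\Delta|\le\ell_\Delta\ell^3$, so $|F|\le\ell^4$. By construction, $G^F$ is $\ell^2$-branching.

\subsubsection{Alternating actions}
Consider an orbit with $r>\ell^2$. Let $P$ be the primitive group that the stabilizer of a node induces on its cells. Take the $4^r$ Pauli strings that are constant on each cell of this node and equal to $I$ outside it. An element of $G$ that maps one non-identity string of this kind to another must preserve the node. Hence $N\ge4^r/|P|$, and $|P|\ge4^r2^{-\ell}>3^r$. By Mar\'oti's theorem, $P$ contains $A_r$.

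The nodes have size $rs>\ell^2\ge p^2$. Applied to them, Eq.~\eqref{eq:parts} gives
\begin{equation}
N(G^\Delta)\ge(\theta_{rs}/p)^p\ge(2p)^p\ge2^pp!\,.
\end{equation}
Let $G_1$ consist of the elements of $G$ that preserve every node outside the core and permute its cells evenly. It is normal in $G$, and $[G:G_1]\le\prod_\Delta2^pp!\le N$. On the cells of a node, $G_1$ induces a normal subgroup of $P$ of index at most $N<r!/2$. This subgroup is nontrivial and contained in $A_r$, so it equals $A_r$.

\subsubsection{Rows and index}
Lemma~\ref{lem:split} applies to $G_1$ with $t=\ell^2$, and defines rows and tables with $r_i>\ell^2$. The group $G$ normalizes $G_1$ and permutes the cells, so it permutes the rows.

If a width $a$ occurs, then $G$ permutes the $R>\ell^2$ rows of that width. Equation~\eqref{eq:parts} gives first $\theta_a\le\ell$, and then $\ell^{\theta_a}\le(R/\theta_a)^{\theta_a}\le2^\ell$. Thus $\theta_a\le\ell/\log\ell$.

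In particular, every table has $r_i\ge4a_i+3$. Lemma~\ref{lem:split} then gives the subgroup $H$ of Eq.~\eqref{eq:H}, with $[G_1:H]\le\prod_ia_i!$. Finally, $(a!)^2\le2^{a(a-1)}\le2^{\theta_a}$, so Eqs.~\eqref{eq:index}, \eqref{eq:product} and~\eqref{eq:parts} yield
\begin{equation}
\prod_i(a_i!)^2\le\prod_iN(G_1^{T_i})\le N(G_1)\le N^2 .
\end{equation}
Hence $\prod_ia_i!\le N$ and $[G:H]\le N^2$. \qed

\section{Classical shadows without a core}\label{app:nocore}
We first show how to lower the branching of a group by splitting off further tables (Sec.~\ref{app:round}), and then iterate (Sec.~\ref{app:iterate}). Fix $0<\epsilon<1/4$. Implied constants may depend on $\epsilon$.

\subsection{One round}\label{app:round}
\begin{lemma}\label{lem:round}
There is $t_0=t_0(\epsilon)$ such that the following holds for $t\ge t_0$. Every $t$-branching group $K$ has a subgroup $K'\times\prod_iW(L_i,r_i)$ of index $N(K)^{\mathcal{O}(1)}$, with factors acting on disjoint sets, in which $K'$ is $t^{1-\epsilon}$-branching, $r_i>t^{1-\epsilon}$ and $a_i\le t^{1/3+\epsilon}$.
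\end{lemma}
\begin{proof}
Put $\sigma=t^{1/3+\epsilon}$ and $t'=t^{1-\epsilon}$, so that $4\sigma+3\le t'$ for large $t$. On orbits with fewer than $\sigma$ points, $K$ is already $t'$-branching.

In any other orbit $\Delta$, refine the given chain to a maximal one. Take as nodes the $p$ parts of the last partition whose parts have at least $\sigma$ points. At the next step, each node splits into $r\le t$ cells of size less than $\sigma$. The chain down to the nodes is a tree with $p$ leaves, and a vertex with $k\le t$ children has $k!\le t^{k-1}$. So the group induced on the nodes has order at most $t^p$. Equation~\eqref{eq:top} gives
\begin{equation}\label{eq:nodes}
N(K^\Delta)\ge\big(\sigma^3/(6t)\big)^p\ge(2t)^{\epsilon p}.
\end{equation}

Call $\Delta$ \emph{exceptional} if $r>t'$ and the primitive action on the cells of a node does not contain $A_r$. By Mar\'oti's theorem, the group induced on all $pr$ cells then has order at most $(3^rt)^p$. Equation~\eqref{eq:top} gives $N(K^\Delta)\ge(4^r/(3^rt))^p\ge(5/4)^{rp}\ge3^{rp/5}$.

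Let $K_1$ consist of the elements that preserve every node, permute its cells evenly, and preserve every cell of the exceptional orbits. It is normal in $K$, and the last two estimates bound its index by $N(K)^{1/\epsilon+5}$. On the cells of a node with $r>t'$, it induces either $A_r$ or the trivial group. Retain the nodes with $r>t'$ on which it induces $A_r$. Outside them, $K_1$ is $t'$-branching.

Apply Lemma~\ref{lem:split} to $K_1$ with parameter $t'$, taking for $\mathcal I$ the tables with $a_i\le\sigma$. Let $K'$ be the subgroup of $H'$ that preserves each row of the other tables. It preserves their cells, so it is $t'$-branching.

Passing from $K_1$ to $K'\times\prod_{\mathcal I}W_i$ multiplies the index by at most $a_i!$ for each $i\in\mathcal I$ and by at most $r_i!$ for each $i\notin\mathcal I$. In the first case $r_i\ge a_i$, and
\begin{equation}\label{eq:afact}
a_i!\le\binom{a_i+a_i^2}{a_i}\le\binom{r_i+\theta_{a_i}}{r_i}\le N(K_1^{T_i}).
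\end{equation}
In the second case $r_i\le t$, and Eq.~\eqref{eq:parts} gives $N(K_1^{T_i})\ge(\sigma^3/(6t))^{r_i}\ge(r_i!)^\epsilon$. By Eq.~\eqref{eq:product}, the total factor is at most $N(K_1)^{1/\epsilon}=N(K)^{\mathcal{O}(1)}$.
\end{proof}

\subsection{Proof of Result~\ref{res:nocore}}\label{app:iterate}
Start from Eq.~\eqref{eq:H}, in which $H_F$ is $\ell^2$-branching. Apply Lemma~\ref{lem:round} repeatedly to the core factor until it is $t_0$-branching. Each round multiplies $\log t$ by $1-\epsilon$, so there are $\mathcal{O}(\log\log\ell)$ rounds. By Eq.~\eqref{eq:index}, each round multiplies $\log N(H)$ by at most a constant. We reach a subgroup $H=K\times\prod_iW_i$ of $G$, with $W_i=W(L_i,r_i)$ and
\begin{equation}
\log N(H)\le\ell':=\ell\,(\log\ell)^{\mathcal{O}(1)}.
\end{equation}

The remaining core has $\mathcal{O}(\ell')$ qubits. Indeed, apply Eq.~\eqref{eq:nodes} to $K$ with $t=t_0$. The nodes now have bounded size, so $\log N(K^\Delta)=\Omega(|\Delta|)$ for each orbit with at least $\sigma$ points. The same holds for shorter orbits, since $N(K^\Delta)\ge4$. Equation~\eqref{eq:product} gives the claim.

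The rows are short. Those from Result~\ref{res:structure} have $a_i\le\ell^{1/3}$. The others have $a_i\le r_i^{\beta}$ with $\beta=(1/3+\epsilon)/(1-\epsilon)$, and Eq.~\eqref{eq:parts} gives $\min(r_i,\theta_{a_i})\le\ell'$. Either way $a_i=\mathcal{O}(\ell'^{\,\beta})$. This is $\mathcal{O}(\ell^{1/3+\eta})$ once $\epsilon$ is small enough that $\beta<1/3+\eta$.

We run the protocol of Sec.~\ref{sec:acq} for this $H$, with two changes. First, we replace $K$ by the trivial group and draw $u_F$ from the Pauli group. The core is then measured qubit by qubit, and contributes a factor $2^{\mathcal{O}(\ell')}$ to $d$.

Second, Eq.~\eqref{eq:LW} may fail for tables with $r_i\le\nu_i$. For these we use Eq.~\eqref{eq:LW0}, and draw an independent unitary of $\Al_{\chi_i}$ for each row. The corresponding factor of the span~\eqref{eq:span} becomes $\Al_{\chi_i}^{\otimes r_i}$. By Eq.~\eqref{eq:wreath}, $N(W_i)\ge\nu_i^{r_i}/r_i!$, so this factor has dimension at most
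\begin{equation}
(4\nu_i)^{r_i}\le(4r_i)^{r_i}N(W_i).
\end{equation}
These tables also have $N(W_i)\ge2^{r_i-1}$, so their $r_i$ sum to at most $2\ell'$. The factors $(4r_i)^{r_i}$ thus multiply to at most $(8\ell')^{2\ell'}$.

Altogether $\log d=\mathcal{O}(\ell'\log\ell')$. Moreover $|\Xi|\le\prod_ia_i!\le N(H)$, by Eq.~\eqref{eq:afact} applied to $W_i$. The derivation of Eq.~\eqref{eq:var} is unchanged, and it bounds the variance by $2^{\mathcal{O}(\ell'\log\ell')}\|O\|_\infty^2\le N^{(\log\ell)^C}\|O\|_\infty^2$. Conjugation by an unrecorded random $g\in G$ makes the CS symmetric and preserves the sizes of its clusters. \qed

\section{Partial transposes of the spin parity}\label{app:parity}
We prove Eq.~\eqref{eq:parity}. Write $Q=Q_a$ and $R=Q^{\top_\Sigma}$. By permutation invariance we may assume $1\in\Sigma$ and $2\notin\Sigma$. Partial transposition preserves Hermiticity and the trace of a product of two operators, so $\tr R^2=1$. Since $(Z_1QZ_2)^{\top_\Sigma}=RZ_1Z_2$, we also have
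\begin{equation}\label{eq:RZZ}
\tr[R^2Z_1Z_2]=\tr[QZ_1QZ_2].
\end{equation}
The operator $Q$ commutes with $\sum_kZ_k$, so $\sum_k\tr[QZ_1QZ_k]=1$. By permutation invariance,
\begin{equation}\label{eq:sumrule}
(a-1)\,\tr[QZ_1QZ_2]=1-\tr[QZ_1QZ_1].
\end{equation}

To bound the last term, decompose qubits $2,\dots,a$ into irreducible spin multiplets. Consider a multiplet of spin $s$ with spin operators $\vec J$. Together with the first qubit it has total spin $s\pm\frac12$, and there $Q=\pm(1+2\vec\sigma_1\cdot\vec J)/(2s+1)$. Conjugation by $Z_1$ reverses the $x$ and $y$ terms of the scalar product. The normalized trace of $QZ_1QZ_1$ on this subspace is therefore
\begin{equation}
\frac{1-\frac43s(s+1)}{(2s+1)^2}.
\end{equation}
This equals $1$ for $s=0$ and is at most $0$ for $s\ge\frac12$. States of spin zero have $J_z=0$, so they fill at most half of the space of the $a-1$ qubits. Hence $\tr[QZ_1QZ_1]\le\frac12$, and Eq.~\eqref{eq:sumrule} gives $\tr[QZ_1QZ_2]\ge1/(2a)$.

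Put $x=\tr|R|$. From Eq.~\eqref{eq:RZZ}, $\tr[Z_1Z_2]=0$ and the Cauchy--Schwarz inequality,
\begin{equation}
\frac1{2a}\le\tr[(R^2-I)Z_1Z_2]\le\tr|R^2-I|\le\sqrt{\tr[(|R|-I)^2]\ \tr[(|R|+I)^2]}=2\sqrt{1-x^2}.
\end{equation}
Thus $x^2\le1-1/(16a^2)\le e^{-1/(16a^2)}$, which is Eq.~\eqref{eq:parity}. \qed

\end{document}
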